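# The Exact Subsidy of Principal-Aligned Prediction Markets

Claude

*Autonomous unpublished manuscript*

## Abstract

A prediction mechanism is *principal-aligned* if it never rewards an action that is certain to lower its organizer's expected utility. Shi, Conitzer and Guo gave lower bounds on the subsidy of such mechanisms that are linear in the number $n$ of agents. We determine the optimal subsidy of sequential one-round mechanisms under their uniform incentive requirement. The formula holds for every $n$, and for every set of possible utilities and every action model under which the requirement can be met. The optimum is $\kappa n+o(n)$, where $\kappa$ is an extremal variation of a belief process, and the error term can be of order $\sqrt n$. For quadratic incentives and unrestricted actions, we evaluate $\kappa$ exactly for ordinal preferences and asymptotically for nearly known utilities. In both cases it can exceed the earlier constant by an arbitrarily large factor. Under their other requirement, a fixed incentive $c$, we prove a dichotomy: either no sequential mechanism is cheaper than paying the agents separately, or the optimal subsidy is at most $c$ for all $n$.

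## 1 Introduction

An organization that runs a prediction market often draws its traders from the people who control the outcome. An engineer who bets on a late release can also cause one. The organizer, or *principal*, would like payments that reward accuracy without rewarding harm, and she needs to know what such payments cost.

Shi, Conitzer and Guo [16, 15] introduced this problem and proved two overpayment theorems. (We use the numbering of [15].) Their Theorem 3 gives a lower bound of $cn$ when the principal's utility is known and each agent must have an incentive $c$ to think before reporting. Their Theorem 6 allows uncertain utilities and restricted actions. It gives a lower bound of $nf(d/2)$, where $f(x)$ is the required penalty for misreporting by $x$ and $d$ is the size of the largest harmful action. No matching upper bound is given for this general model.

We ask for the optimal subsidy itself. After a survey in Section 2, Section 3 sets up the model. Section 4 proves our main result. In the setting of Theorem 6, whenever the requirements can be met, we give an exact formula for the optimal subsidy of a sequential mechanism and a mechanism attaining it. The cost per agent converges to a constant $\kappa$, defined as a limit of suprema over trees of beliefs. The bound $f(d/2)$ is the value of one tree with four nodes.

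Section 5 evaluates $\kappa$ for $f(x)=x^2$ and unrestricted actions, where the earlier bound is at most $n/2$. The results there cover all one-round mechanisms.

- If the principal knows only a partial order on outcomes, the optimum is $(2h+1-1/w)n$ up to an additive error below 1. Here $h$ is the height of the order and $w$ counts the bottoms of longest chains with a common top. For a ranking of $m$ outcomes, the constant is $2(m-1)$.
- If there are at least three outcomes and she knows her utility to within $\varepsilon$, the cost per agent is asymptotic to an explicit constant times $1/\varepsilon$ as $\varepsilon\to0$.

Section 6 returns to the incentive $c$ of Theorem 3. For arbitrary utilities and actions, it characterizes when sequential mechanisms must overpay. It also shows that Theorem 3 needs a hypothesis, such as sequential reports or bounded payments, that its statement omits.

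## 2 Review of Related Works

The model and the lower bounds that we sharpen come from [16, 15]. That work also observes that outcome-dependent bonuses can align a scoring rule. To our knowledge, its subsidy bounds have not been improved since. The underlying tools are proper scoring rules [8] and Hanson's market scoring rules [9].

Ottaviani and Sørensen [13] and Chakraborty and Das [5] analyze the equilibria of given markets whose traders affect the outcome. Other work concerns forecasts that influence the outcome, through the principal's decision [3, 10] or directly [11]. In particular, Oesterheld and Conitzer [10] relate truthful recommendations to selling shares in the principal's project. Braverman and Oshri [4] combine scoring rules with auctions, as our Remark 2 does. These papers do not determine the subsidy studied here.

Our methods have established antecedents. Building an extremal function as a supremum over martingales is the Burkholder, or Bellman function, method [12], which Foster, Rakhlin and Sridharan [7] applied to online learning. Expressing the value of a sequential game through stochastic processes appears in [1], and the connection between market makers and regret minimization appears in [6]. The max–min expression for $\kappa$ in Theorem 1 has the form of Blackwell's approachability condition [2]. What we add is the class of processes dual to alignment, and the subsidy formulas that follow from it.

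## 3 Principal-Aligned Prediction Mechanisms

### 3.1 Review of the Model

There are $m\ge2$ outcomes. Let $\Delta$ be the probability simplex, with vertices $e_1,\dots,e_m$, and let $\mathbb P$ be its relative interior. Reports lie in $\mathbb P$. Norms are Euclidean, and $\operatorname{Var}Z=\mathbb E\|Z-\mathbb EZ\|^2$.

A *scoring rule* $S:\mathbb P\to\mathbb R^m$ pays $S_i(r)$ for report $r$ and outcome $i$. Its *cost function* is $G(p)=S(p)\cdot p$, and the loss from reporting $r$ when the truth is $p$ is
$$D(p,r)=G(p)-S(r)\cdot p .$$
The rule is *proper* if $D\ge0$. Then $G$ is convex, and every convex function on $\mathbb P$ arises this way [8]. As in [15], cost functions are assumed to extend continuously to $\Delta$. Every bounded convex function on $\mathbb P$ does so [14, Theorem 10.3].

Let $T\subseteq\mathbb R^m$ be the set of the principal's possible utility vectors. At least one of them is assumed nonconstant. An *action model* assigns to each $p\in\mathbb P$ a convex set $A(p)\subseteq\mathbb P$ containing $p$, consisting of the distributions to which an agent can move $p$. Actions are *unrestricted* if $A(p)=\mathbb P$ for all $p$.

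**Definition 1.** Write $q\prec p$ if $q\in A(p)$ and $u\cdot q<u\cdot p$ for all $u\in T$. A function $G$, or a rule with cost function $G$, is *aligned* if $G(q)\le G(p)$ whenever $q\prec p$. Let $d$ be the supremum of $\|p-q\|$ over $q\prec p$, with $d=0$ if there is no such pair.

**Definition 2.** We use two incentive standards.

- A rule *provides incentive* $c>0$ if for each $r\in\mathbb P$ there is $p\in\mathbb P$ with $D(p,r)\ge c$.
- Let $f:[0,\infty)\to\mathbb R$ be convex, zero at $0$ and positive elsewhere. A rule *provides uniform incentives $f$* if $D(p,r)\ge f(\|p-r\|)$ for all $p,r\in\mathbb P$.

Given a standard, a rule is *admissible* if it is proper, aligned, meets the standard, and has $G\ge0$. We also call its cost function admissible.

**Definition 3.** In a *one-round mechanism*, each of $n$ agents reports once. Agent $j$ is paid by a rule $S^j$ that may depend on reports she cannot influence. The mechanism is *admissible* if these rules always are. It is *sequential* if $S^j$ depends only on $r_1,\dots,r_{j-1}$. Its *subsidy* is
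$$\sup_{r_1,\dots,r_n,\,p\in\mathbb P}\ \sum_j S^j(r_j)\cdot p .$$
The infimum of the subsidy over admissible sequential mechanisms is denoted $\sigma_n$ under uniform incentives and $\tau_n$ under incentive $c$.

By [15, Lemma 2], properness and $G\ge0$ amount to truthfulness and voluntary participation. The subsidy does not change if $p$ ranges over $\Delta$.

### 3.2 Lower Bounds from a Single Distribution

Fix $p\in\Delta$ and $z\in\mathbb P$, and let $r_t=(1-t)p+tz$. For a proper rule, $S(r_t)\cdot p\le G(p)$ and $G(r_t)\le(1-t)S(r_t)\cdot p+tG(z)$. By continuity of $G$,
$$S(r_t)\cdot p\to G(p)\quad\text{as }t\downarrow0. \tag{1}$$

**Lemma 1.** *Fix either standard. Suppose that $p\in\Delta$ and $G(p)\ge\gamma$ for every admissible $G$. An admissible one-round mechanism has subsidy at least $\gamma n$ if (i) it is sequential, (ii) $p\in\mathbb P$, or (iii) all its payments lie in one bounded interval.*

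*Proof.* In case (i), each agent's rule is fixed when her turn comes. By (1), she has a report whose expected payment under $p$ is arbitrarily close to $\gamma$ or higher. In case (ii), let everyone report $p$. In case (iii), all cost functions that occur have a common Lipschitz constant $C$. If everyone reports $r$ and the truth is $r$, each agent receives at least $\gamma-C\|r-p\|$. Let $r\to p$. ∎

## 4 Minimum Subsidy Under Uniform Incentives

In this section the standard is uniform incentives $f$.

### 4.1 Scenarios

An admissible cost function rises in expectation when information arrives, and it does not fall when a harmful action is undone. We will show that these two facts account for the entire subsidy.

**Definition 4.** A *scenario* is a finite rooted tree, labelled by points of $\mathbb P$, whose internal nodes are of two kinds.

- A *news* node $y$ has children $y_1,\dots,y_k$, with probabilities $\pi_1,\dots,\pi_k$ such that $\sum_l\pi_ly_l=y$.
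- A *repair* node $y$ has one child $y'$, where $y\prec y'$.

Walk down from the root according to these probabilities. The *endpoint* $Z$ is the label of the leaf reached. The *variation* $V$ is the sum of $f(\|y_l-y\|)$ over the news steps taken. A single node is a scenario with $V=0$.

**Lemma 2.** *A bounded function $G:\mathbb P\to[0,\infty)$ is admissible if and only if it is aligned and every news step satisfies*
$$\sum_l\pi_lG(y_l)\ \ge\ G(y)+\sum_l\pi_l f(\|y_l-y\|). \tag{2}$$
*In that case, every scenario satisfies*
$$\mathbb E\,G(Z)\ge G(\mathrm{root})+\mathbb EV\ge \mathbb EV. \tag{3}$$

*Proof.* Averaging the inequalities $D(y_l,y)\ge f(\|y_l-y\|)$ gives (2).

Conversely, assume (2). Then $G$ is convex, so it extends continuously to $\Delta$. Fix $r\in\mathbb P$ and put $F(p)=G(p)-f(\|p-r\|)$. The convex envelope of $F$ on $\mathbb P$ is finite because $F$ is bounded. By (2), its value at $r$ is $G(r)$. Take an affine function supporting the envelope at $r$, and write it as $p\mapsto S(r)\cdot p$. Then $S(r)\cdot r=G(r)$ and $S(r)\cdot p\le F(p)$ for all $p\in\mathbb P$, as required.

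Inequality (3) follows by induction on the tree. ∎

For $\lambda\ge0$, define
$$\kappa_\lambda=\sup_{\text{scenarios}}\big(\mathbb EV-\lambda\operatorname{Var}Z\big),\qquad \kappa=\lim_{\lambda\to\infty}\kappa_\lambda .$$
The numbers $\kappa_\lambda$ are nonnegative and nonincreasing in $\lambda$. If some admissible rule exists, they are finite by (3). Informally, $\kappa$ is the largest expected variation of a scenario whose endpoint is almost certain in advance.

**Lemma 3.** *Suppose that an admissible rule exists. For every bounded $\varphi:\mathbb P\to\mathbb R$,*
$$\min_{G\text{ admissible}}\ \sup_{q\in\mathbb P}\,[G(q)+\varphi(q)]\;=\;\sup_{\text{scenarios}}\mathbb E[V+\varphi(Z)],$$
*and the minimum is attained.*

*Proof.* For admissible $G$, (3) gives $\sup(G+\varphi)\ge\mathbb E[G(Z)+\varphi(Z)]\ge\mathbb E[V+\varphi(Z)]$.

For the other direction, let $W(x)$ be the supremum of $\mathbb E[V+\varphi(Z)]$ over scenarios with root $x$. Let $C=\sup_xW(x)$, which is the right-hand side of the lemma. Then
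$$\varphi\le W\le C\le\kappa_0+\sup\varphi .$$
Attaching nearly optimal scenarios below a news node gives
$$W(y)\ge\sum_l\pi_l\big[f(\|y_l-y\|)+W(y_l)\big].$$
Attaching one below a repair node gives $W(y)\ge W(y')$ whenever $y\prec y'$. Hence $G=C-W$ is bounded, nonnegative and aligned, and it satisfies (2). It is admissible by Lemma 2, and $G+\varphi\le C$. ∎

### 4.2 The Optimal Subsidy

Define functions on $\mathbb P$ by $U_0=0$ and
$$U_{k+1}(p)=\sup\big\{\mathbb E[V+U_k(Z)]:\text{scenarios with }\mathbb EZ=p\big\}.$$
By induction, $0\le U_k\le k\kappa_0$.

**Theorem 1.** *Let $T$, $A$ and $f$ be such that an admissible rule exists.*

*(a) For every $n$, $\sigma_n=\sup_{p\in\mathbb P}U_n(p)$, and some sequential mechanism attains this value.*

*(b) For every $n$ and $\lambda\ge0$,*
$$\kappa n\ \le\ \sigma_n\ \le\ \kappa_\lambda n+\lambda(1-1/m).$$
*Consequently $\sigma_n=\kappa n+o(n)$. Moreover, $\kappa=\max_{p\in\Delta}\inf_{G\text{ admissible}}G(p)$.*

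*(c) The lower bound $\kappa n$ holds for every admissible one-round mechanism whose payments are uniformly bounded. If actions are unrestricted and $f(x)=x^2$, it holds for every admissible one-round mechanism.*

*Proof.* (a) Let $X\in\mathbb R^m$ record what the principal owes so far in each outcome. Put
$$\Psi_k(X)=\sup_{q\in\mathbb P}[q\cdot X+U_k(q)].$$
The subsidy is the supremum, over all reports, of $\Psi_0$ at the final value of $X$. For a proper rule, exchanging two suprema gives
$$\sup_r\Psi_k(X+S(r))=\sup_q[G(q)+q\cdot X+U_k(q)].$$
Apply Lemma 3 with $\varphi(q)=q\cdot X+U_k(q)$, and group the scenarios by $\mathbb EZ$:
$$\min_{S\text{ admissible}}\sup_r\Psi_k(X+S(r))=\sup_{\text{scenarios}}\mathbb E[V+Z\cdot X+U_k(Z)]=\Psi_{k+1}(X). \tag{4}$$

When $k+1$ agents remain, let the principal offer a rule attaining the minimum in (4). Then the current value of $\Psi$ never increases, so the subsidy is at most $\Psi_n(0)$. Conversely, whatever admissible rule she offers, some report makes $\Psi_k(X+S(r))\ge\Psi_{k+1}(X)-\eta$, for any $\eta>0$. Every admissible sequential mechanism therefore has subsidy at least $\Psi_n(0)-n\eta$. Finally, $\Psi_n(0)=\sup U_n$.

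(b) We claim that $U_k(p)\le k\kappa_\lambda+\lambda(1-\|p\|^2)$. This holds for $k=0$. If it holds for $k$, then any scenario with $\mathbb EZ=p$ satisfies
$$\mathbb E[V+U_k(Z)]\le\mathbb EV+k\kappa_\lambda+\lambda\big(1-\|p\|^2-\operatorname{Var}Z\big)\le(k+1)\kappa_\lambda+\lambda(1-\|p\|^2).$$
Since $\|p\|^2\ge1/m$, the upper bound follows from (a).

For the lower bound, choose for each $k\ge1$ a scenario with $\mathbb EV_k-k\operatorname{Var}Z_k\ge\kappa-1/k$. Since $\mathbb EV_k\le\kappa_0$, we have $\operatorname{Var}Z_k\to0$. Along a subsequence, $\mathbb EZ_k$ converges to some $p^*\in\Delta$, so $Z_k\to p^*$ in probability. By (3) and continuity, every admissible $G$ satisfies
$$G(p^*)=\lim_k\mathbb E\,G(Z_k)\ge\kappa. \tag{5}$$
Lemma 1(i) gives $\sigma_n\ge\kappa n$.

Letting $n\to\infty$ and then $\lambda\to\infty$ shows that $\sigma_n/n\to\kappa$. Lemma 1(i) now implies $\inf_GG(p)\le\kappa$ for every $p\in\Delta$, and (5) gives equality at $p^*$.

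(c) The first statement follows from (5) and Lemma 1(iii). For the second, fix $z\in\mathbb P$ and $\eta\in(0,1)$. If $G$ is admissible, so is
$$x\mapsto(1-\eta)^{-2}\,G\big((1-\eta)x+\eta z\big),$$
by Lemma 2. Indeed, the contraction preserves $\prec$ and multiplies squared distances by $(1-\eta)^2$. Applying (5) to this function gives $G((1-\eta)p^*+\eta z)\ge(1-\eta)^2\kappa$. The argument of $G$ lies in $\mathbb P$, so we can apply Lemma 1(ii) and let $\eta\to0$. ∎

**Remark 1.** Given $q\prec p$, start at their midpoint, split into $q$ and $p$, and repair $q$ to $p$. This scenario has $Z=p$ and $V=f(\|p-q\|/2)$. Thus $\kappa\ge f(d/2)$, and (3) with Lemma 1(ii) recovers Theorem 6 of [15] for all one-round mechanisms.

At the other extreme, let $d=0$ and $f(x)=x^2$. Then $\mathbb EV=\operatorname{Var}Z$ and $U_n(p)=1-\|p\|^2$. So $\sigma_n=1-1/m$, which is the subsidy of the quadratic market scoring rule.

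The error term in Theorem 1(b) need not be bounded. The following is proved in the appendix.

**Proposition 1.** *For three outcomes, a known utility and $f(x)=x^2$, there is an action model with $\kappa=1/100$ and $\sigma_n=\kappa n+\Theta(\sqrt n)$.*

## 5 Explicit Subsidies for Uncertain Utilities

Throughout this section, actions are unrestricted and $f(x)=x^2$. Since $d\le\sqrt2$, the bound $nf(d/2)$ is at most $n/2$. Let $L=\{x\in\mathbb R^m:\sum_ix_i=0\}$.

**Lemma 4.** *A proper rule is aligned if and only if $S(r)\cdot x\ge0$ whenever $r\in\mathbb P$, $x\in L$, and $u\cdot x>0$ for all $u\in T$.*

*Proof.* For such $r$ and $x$, and small $\delta>0$, we have $r-\delta x\prec r$. Alignment gives $0\ge G(r-\delta x)-G(r)\ge-\delta\,S(r)\cdot x$. Conversely, if the condition holds and $q\prec p$, then $G(p)-G(q)\ge S(q)\cdot(p-q)\ge0$. ∎

### 5.1 Ordinal Preferences

Let $\lhd$ be a strict partial order on the outcomes, and let $T=\{u:u_a<u_i\text{ whenever }a\lhd i\}$. For $a\unlhd i$, let $\ell(a,i)$ be the number of steps in a longest chain from $a$ to $i$, with $\ell(i,i)=0$. Define
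$$h=\max_{a\unlhd i}\ell(a,i),\qquad w=\max_i\#\{a\unlhd i:\ell(a,i)=h\},\qquad K=2h+1-\frac1w .$$

**Theorem 2.** *In this setting, every admissible one-round mechanism has subsidy at least $Kn$, and an explicit admissible sequential mechanism has subsidy at most $Kn+1-1/m$. In particular, $\kappa=K$.*

*Proof.* *The mechanism.* Let $Q_a(r)=2r_a-\|r\|^2$ be the quadratic rule, and let $r_0$ be uniform. Agent $j$ sees $p=r_{j-1}$ and is paid
$$S_a(r)=Q_a(r)-Q_a(p)+K-2(M_a-p_a),\qquad\text{where } M_a=\max_{i\unrhd a}\,[\ell(a,i)+p_i].$$
This is the quadratic market scoring rule plus a bonus. The bonus is at most $K$, since $M_a\ge p_a$. The $Q$ terms telescope to $Q_a(r_n)-Q_a(r_0)\le1-1/m$. This proves the subsidy bound.

It remains to check admissibility. We have
$$D(q,r)=\|q-r\|^2,\qquad G(q)=K+\|p\|^2+\|q\|^2-2M\cdot q .$$
If $a\lhd b$, then $M_a\ge M_b+1$, so $S_b(r)-S_a(r)\ge2(r_b-r_a)+2>0$. Thus $S(r)\in T$, and the rule is aligned by Lemma 4.

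To prove $G\ge0$, first consider a distribution $\pi$ on $\{a:a\unlhd i\}$. Let $s$ be its mass on outcomes with $\ell(a,i)<h$. At most $w$ outcomes carry the remaining mass, so
$$2\sum_a\pi_a\ell(a,i)+1-\|\pi\|^2\le2h-2s+1-\frac{(1-s)^2}{w}\le K. \tag{6}$$
Now assign each outcome $a$ to one maximizer $i$ in the definition of $M_a$. Let $\mu_i$ be the mass under $q$ of the outcomes assigned to $i$. When $\mu_i>0$, let $\pi^i$ be the conditional distribution on those outcomes. Summing over such $i$,
$$\begin{aligned}
2M\cdot q-\|q\|^2&=\sum_i\Big[2\mu_i\sum_a\pi^i_a\ell(a,i)+\mu_i^2\big(1-\|\pi^i\|^2\big)\Big]+\sum_i\big(2\mu_ip_i-\mu_i^2\big)\\
&\le K+\|p\|^2 .
\end{aligned}$$
The last step uses $\mu_i^2\le\mu_i$, inequality (6), and $2\mu_ip_i-\mu_i^2\le p_i^2$. Hence $G\ge0$.

*The lower bound.* Take any admissible rule, and let $a\lhd i$. By Lemma 4, $S_i(r)\ge S_a(r)$, so
$$G(e_i)\ge S_i(r)+\|e_i-r\|^2\ge S_a(r)+\|e_i-r\|^2 .$$
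Letting $r\to e_a$ as in (1) gives $G(e_i)\ge G(e_a)+2$.

Choose $i$ with $w$ outcomes $a$ satisfying $\ell(a,i)=h$. For each of them, $G(e_i)\ge G(e_a)+2h$. Inequality (2) extends to $\Delta$ by continuity. It shows that the average of these $w$ values $G(e_a)$ is at least $1-1/w$, the variance of a uniform choice among $w$ vertices. So $G(e_i)\ge K$. Theorem 1(b) gives $\kappa\ge K$, and Theorem 1(c) completes the proof. ∎

For a complete ranking, $K=2(m-1)$, which is $4(m-1)$ times the earlier constant.

### 5.2 Nearly Known Utilities

The gap can be unbounded even for three outcomes. Let $m\ge3$, let $u\in L$ be a unit vector, and let
$$T=\{u+\varepsilon v:v\in L,\ \|v\|\le1\},\qquad 0<\varepsilon<1 .$$
Put $t_0=\min_iu_i$ and $t_1=\max_iu_i$. Let $R(t)$ be the radius of the smallest ball containing the slice $\Delta_t=\{p\in\Delta:u\cdot p=t\}$. Define
$$R^*(t)=\max_{t_0\le s\le t}R(s),\qquad I=\int_{t_0}^{t_1}R^*(t)\,dt>0 .$$

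**Theorem 3.** *In this setting, the optimal subsidy is $(2I+o(1))\,n/\varepsilon$ as $\varepsilon\to0$, uniformly in $n$. This holds both among sequential mechanisms and among all one-round mechanisms.*

The proof is in the appendix. For example, $u=(-1,0,1)/\sqrt2$ gives $2I=3\sqrt3/4$.

## 6 When Does a Fixed Incentive Force Overpayment?

We now use the standard of incentive $c$, with arbitrary $T$ and $A$. Figure 1.5 of [15] gives an instance in which overpayment can be avoided. We characterize all such instances.

**Definition 5.** Outcome $i$ is *attainable* if, from every root in $\mathbb P$, there are scenarios with $\mathbb EZ_i$ arbitrarily close to 1.

Let $\mathcal A$ be the set of continuous, convex, aligned functions on $\Delta$. It is closed under addition. It contains a nonconstant function, namely $p\mapsto u\cdot p$ for a nonconstant $u\in T$.

**Lemma 5.** *Outcome $i$ is attainable if and only if every $G\in\mathcal A$ is maximized at $e_i$. If actions are unrestricted and $d>0$, this holds if and only if $i$ is a best outcome for every $u\in T$.*

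*Proof.* For $G\in\mathcal A$, every scenario has $G(\mathrm{root})\le\mathbb E\,G(Z)$. If $i$ is attainable, we can make $Z\to e_i$ in probability from any root, so $G\le G(e_i)$.

Conversely, let $W(x)$ be the supremum of $\mathbb EZ_i$ over scenarios with root $x$. As in Lemma 3, $-W$ is convex and aligned. Also $x_i\le W(x)\le1$. So $-W$ extends to a member of $\mathcal A$ with value $-1$ at $e_i$. If this is its maximum, then $W\equiv1$.

For the second statement, necessity follows by taking $G(p)=u\cdot p$. For sufficiency, use $d>0$ to pick a vector $x$ with coordinate sum zero and $u\cdot x<0$ for all $u\in T$. For $q\in\mathbb P$ and small $\delta,t>0$, we have $q+\delta x\prec(1-t)e_i+tq$. Letting $\delta,t\to0$ gives $G(q)\le G(e_i)$ for all $G\in\mathcal A$. ∎

**Theorem 4.** *For all $T$ and $A$, we have $c/m\le\tau_1\le c$. If some outcome is attainable, then $\tau_n=n\tau_1$ for every $n$. Otherwise, $\tau_n\le c$ for every $n$.*

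*Proof.* The subsidy of a single rule is $M=\max G$. At the uniform report $r$, the payments of an admissible rule are at most $M$ and have nonnegative sum. Each is therefore at least $-(m-1)M$. So $D(p,r)\le mM$ for all $p$, which proves $\tau_1\ge c/m$.

Next we construct cheap admissible rules. Take a nonconstant $G\in\mathcal A$, with maximum $M$ and a corresponding proper rule $S$. Let $F(G)=\{a:G(e_a)=M\}$, which is nonempty by convexity. For $c'>c$ and $t<M$, define the *bet*
$$B(r)=\frac{c'}{M-t}\big(S(r)-t\mathbf 1\big)\ \text{ if }G(r)>t,\qquad B(r)=0\ \text{ otherwise}.$$
Say that the bet is *accepted* if $G(r)>t$. This rule is proper. Its cost function $c'(G-t)_+/(M-t)$ is nonnegative and aligned. When $t$ is close enough to $M$, it has two further properties.

- *It provides incentive $c$.* Declining loses almost $c'$ when the truth is near a maximizing vertex. Accepting loses at least $c'(t-G(p_0))/(M-t)\ge c$ at a fixed $p_0\in\mathbb P$ with $G(p_0)<M$.
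- *An accepted bet pays at most $c'$ in every outcome, and at most $-c'$ outside $F(G)$.* This follows from $B_a(r)\le c'(G(e_a)-t)/(M-t)$.

Letting $c'\downarrow c$ gives $\tau_1\le c$.

Suppose that $i$ is attainable. By Lemma 5, every admissible $G$ has $G(e_i)=\max G\ge\tau_1$. Lemma 1(i) gives $\tau_n\ge n\tau_1$, and paying the agents separately gives the reverse inequality.

Suppose that no outcome is attainable. Choose $G\in\mathcal A$ with $F(G)$ as small as possible, and take $i\in F(G)$. By Lemma 5, some $G'\in\mathcal A$ has $i\notin F(G')$. If $F(G)$ and $F(G')$ intersected, their intersection would be $F(G+G')$, contradicting minimality. So they are disjoint, and in particular both functions are nonconstant.

Offer the bet for $G$ until an agent accepts it. Then offer the bet for $G'$ until an agent accepts it, and continue alternating. In every outcome, two consecutive accepted bets pay at most $c'-c'=0$ in total. At most one accepted bet is unpaired, so the subsidy is at most $c'$. ∎

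For a known utility and unrestricted actions, a best outcome is attainable, and $\tau_1=c$ by [15, Lemma 3]. In that case $\tau_n=cn$.

**Remark 2.** Theorem 3 of [15] asserts the bound $cn$ for all one-round mechanisms, including simultaneous ones. By Lemma 1, the bound holds for sequential mechanisms and for uniformly bounded payments. Without some such hypothesis it fails.

Take two outcomes, and let $x_j\in(0,1)$ be agent $j$'s reported probability of the better one. Put $t_j=\max(\tfrac12,\max_{k\ne j}x_k)$ and fix $c'>c$. If $x_j>t_j$, pay agent $j$ the amount $c'$ in the better outcome and $-c't_j/(1-t_j)$ in the worse one. Otherwise pay her nothing. Her rule is proper, with cost function $c'(x-t_j)_+/(1-t_j)$, and it is admissible. At most one agent has a nonzero payment, so the subsidy is $c'$.

The proof in [15] lets the common report approach a vertex while treating each cost function as fixed. Here the cost functions move with the reports.

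## 7 Discussion

For sequential mechanisms, the overpayment bound under uniform incentives is now an exact formula, and the bound under a fixed incentive is a dichotomy. Three consequences bear on design.

- With ordinal preferences, unrestricted actions and quadratic incentives, the usual quadratic market needs only a bonus that depends on the current price. The result is within $1-1/m$ of the optimal subsidy.
- Better knowledge of the principal's utility can make alignment more expensive, because more actions become certainly harmful. In the setting of Theorem 3, halving a small uncertainty roughly doubles the cost.
- Knowing a best outcome differs from knowing a worst one. Consider three outcomes and unrestricted actions. If we know only which outcome is worst, then $\tau_n\le c$. If we know only which is best, then $\tau_n\ge cn/3$.

We have not determined the order of $\sigma_n-\kappa n$ in general. Outside the second case of Theorem 1(c), we also leave open whether simultaneous mechanisms with unbounded payments can beat the rate $\kappa$. Like [15], we do not treat agents who report repeatedly.

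## Bibliography

[1] J. Abernethy, A. Agarwal, P. Bartlett and A. Rakhlin. A stochastic view of optimal regret through minimax duality. In *COLT*, 2009.

[2] D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific Journal of Mathematics*, 6:1–8, 1956.

[3] C. Boutilier. Eliciting forecasts from self-interested experts: scoring rules for decision makers. arXiv:1106.2489, 2011.

[4] M. Braverman and G. Oshri. Contracting experts with unknown cost structures. arXiv:1404.7239, 2014.

[5] M. Chakraborty and S. Das. Trading on a rigged game: outcome manipulation in prediction markets. In *IJCAI*, 2016.

[6] Y. Chen and J. Wortman Vaughan. A new understanding of prediction markets via no-regret learning. In *EC*, 2010.

[7] D. Foster, A. Rakhlin and K. Sridharan. Online learning: sufficient statistics and the Burkholder method. In *COLT*, 2018.

[8] T. Gneiting and A. Raftery. Strictly proper scoring rules, prediction, and estimation. *Journal of the American Statistical Association*, 102:359–378, 2007.

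[9] R. Hanson. Combinatorial information market design. *Information Systems Frontiers*, 5:107–119, 2003.

[10] C. Oesterheld and V. Conitzer. Decision scoring rules. In *WINE*, 2020.

[11] C. Oesterheld, J. Treutlein, E. Cooper and R. Hudson. Incentivizing honest performative predictions with proper scoring rules. In *UAI*, 2023.

[12] A. Osękowski. *Sharp Martingale and Semimartingale Inequalities*. Birkhäuser, 2012.

[13] M. Ottaviani and P. N. Sørensen. Outcome manipulation in corporate prediction markets. *Journal of the European Economic Association*, 5, 2007.

[14] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

[15] P. Shi. *Prediction Mechanisms That Do Not Incentivize Undesirable Actions*. Undergraduate thesis, Duke University, 2010.

[16] P. Shi, V. Conitzer and M. Guo. Prediction mechanisms that do not incentivize undesirable actions. In *WINE*, LNCS 5929, pages 89–100, 2009.

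## Appendix A: Omitted Proofs

### A.1 Proof of Theorem 3

For $y\in\mathbb R^m$, let $y_u=y\cdot u$, and let $y_\perp$ be the projection of $y$ onto $L\cap u^\perp$. Put $\theta=\varepsilon/\sqrt{1-\varepsilon^2}$. A vector $x\in L$ has positive inner product with every member of $T$ exactly when $x_u>\theta\|x_\perp\|$. By Lemma 4, alignment is equivalent to
$$\|S(r)_\perp\|\le\theta\,S(r)_u\quad\text{for all }r\in\mathbb P. \tag{7}$$
The slices $\Delta_t$ vary continuously in the Hausdorff metric. Hence their smallest enclosing balls have continuous radii and centers.

*Lower bound.* Take an admissible rule and put $g(t)=\min_{\Delta_t}G$. This function is nonnegative and convex. Fix $s\in(t_0,t_1)$, and let $Y$ be a finitely supported random point of $\mathbb P\cap\Delta_s$ with mean $z$. We have
$$(S(Y)-S(z))\cdot(Y-z)=D(Y,z)+D(z,Y)\ge2\|Y-z\|^2 .$$
Taking expectations gives $\mathbb E[S(Y)_\perp\cdot(Y-z)]\ge2\operatorname{Var}Y$. By Cauchy–Schwarz, some $r$ in the support has $\|S(r)_\perp\|\ge2\sqrt{\operatorname{Var}Y}$.

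Apply the minimax theorem to $\min_z\max_Y\mathbb E\|Y-z\|^2$, with $Y$ supported on the vertices of $\Delta_s$. It shows that the largest variance on $\Delta_s$ is $R(s)^2$. Since $\mathbb P\cap\Delta_s$ is dense in $\Delta_s$,
$$\sup_{r\in\mathbb P\cap\Delta_s}\|S(r)_\perp\|\ge2R(s).$$

Let $\delta=\sqrt\varepsilon$ and $\beta=1/\theta-\sqrt2/\delta$. For small $\varepsilon$ we have $\beta>0$, and $\beta=(1-o(1))/\varepsilon$. If $r\in\mathbb P\cap\Delta_s$ and $p\in\Delta_{s+\delta}$, then (7) gives
$$G(p)\ge G(r)+S(r)\cdot(p-r)\ge g(s)+\delta S(r)_u-\sqrt2\,\|S(r)_\perp\|\ge g(s)+\delta\beta\,\|S(r)_\perp\| .$$
Thus $g(s+\delta)-g(s)\ge2\delta\beta R(s)$. By convexity, the right derivative satisfies $g'(t)\ge2\beta R^*(t-\delta)$ for $t_0+\delta<t<t_1$. Integrating,
$$g(t_1-\delta)\ge2\beta\int_{t_0}^{t_1-2\delta}R^*(t)\,dt=\frac{2I-o(1)}{\varepsilon}.$$
Apply Lemma 1(ii) to any point of $\mathbb P\cap\Delta_{t_1-\delta}$.

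*Upper bound.* Fix $\eta\in(0,1)$. By uniform approximation, choose smooth functions $z:[t_0,t_1]\to L\cap u^\perp$ and $b:[t_0,t_1]\to\mathbb R$ such that

- $\|p_\perp-z(t)\|\le R(t)+\eta$ for all $p\in\Delta_t$;
- $b(t_0)=0$, $b''>0$, and $2R^*+3\eta\le b'\le2R^*+4\eta$.

The second choice is possible because $R^*$ is continuous and nondecreasing. Define
$$G_0(p)=b(u\cdot p)/\theta+\|p_\perp-z(u\cdot p)\|^2\ge0 .$$
Below, $O(1)$ terms may depend on $\eta$ but not on $\varepsilon$.

The gradient $y$ of $G_0$ satisfies $\|y_\perp\|\le2R+2\eta\le b'-\eta$ and $y_u=b'/\theta+O(1)$. So (7) holds for small $\varepsilon$.

The second derivative of $G_0$ along $x\in L$ is
$$2\|x_\perp-x_uz'\|^2+\big(b''/\theta+O(1)\big)x_u^2\ \ge\ 2(1-\eta)\|x_\perp\|^2+\big(b''/\theta-O(1)\big)x_u^2 .$$
This is at least $2(1-\eta)\|x\|^2$ for small $\varepsilon$.

Hence $G_0/(1-\eta)$ is admissible for small $\varepsilon$. Its maximum is at most
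$$\frac{2I+4\eta(t_1-t_0)+o(1)}{(1-\eta)\,\varepsilon}.$$
Offer this rule to every agent. Since $\eta$ is arbitrary, the theorem follows. ∎

### A.2 Proof of Proposition 1

Let $T=\{(0,1,1)\}$. Use the isometric coordinates $s=(p_2-p_3)/\sqrt2$ and $t=\sqrt{3/2}\,p_1$ on $\Delta$, so that larger $t$ is worse. Put $\alpha=1/10$. For $|s|\le\alpha$ and $0<t<1/400$, let $A(s,t)$ be the triangle with vertices $(s,t)$ and $(s\pm(\alpha-40t),\alpha)$. These triangles lie in $\mathbb P$. At all other points, let $A(p)=\{p\}$. A convex function $G$ is aligned exactly when
$$G(s,t)\ge G\big(s\pm(\alpha-40t),\alpha\big)\quad\text{for }|s|\le\alpha,\ 0<t<1/400. \tag{8}$$

*Upper bound.* For each $p=(\bar s,\bar t)\in\Delta$, we construct an admissible $G$ with $G(p)\le\alpha^2$.

If $\bar t>\alpha$, take $G(s,t)=\|(s,t)-p\|^2+40(\alpha-t)_+$. Then $G(p)=0$. The left side of (8) exceeds 2, and the right side is at most 2.

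If $\bar t\le\alpha$, take
$$G(s,t)=(s-\bar s)^2+(t-\alpha)^2+\big(2\alpha|s-\bar s|-3t\big)_+ .$$
Then $G(p)\le\alpha^2$. The last term vanishes at $t=\alpha$, because $|s-\bar s|\le\sqrt2$. With $\beta=|s-\bar s|+\alpha$, the left side of (8) is at least $\beta^2-4t$. The right side is at most $(\beta-40t)^2\le\beta^2-4t$.

Each of these functions is a squared distance plus a nonnegative convex function, so it satisfies (2). They have a common Lipschitz constant $C$. Given a scenario, use the function for $p=\mathbb EZ$ in (3) to get $\mathbb EV\le\alpha^2+C\sqrt{\operatorname{Var}Z}$. Hence $\kappa_\lambda\le\alpha^2+C^2/(4\lambda)$. Theorem 1(b) with $\lambda=\sqrt n$ gives $\sigma_n\le\alpha^2n+O(\sqrt n)$.

*Lower bound.* Let $G$ be admissible. Letting $t\downarrow0$ in (8) gives $G(s,0)\ge G(s\pm\alpha,\alpha)$ for $|s|\le\alpha$. If $\delta\ge0$ and $|s|+\delta\le\alpha$, then (2) gives
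$$\frac{G(s+\delta,0)+G(s-\delta,0)}2\ge\frac{G(s+\delta+\alpha,\alpha)+G(s-\delta-\alpha,\alpha)}2\ge(\alpha+\delta)^2. \tag{9}$$

Put $N=\lceil\sqrt n\rceil$ and $\delta=\alpha/N$. Let $s_j$ be a symmetric random walk with steps $\pm\delta$, started at $0$ and stopped on reaching $\pm\alpha$. Put $Z_j=(s_j,0)$.

Let $J$ be the number of steps made by time $n$, and let $\rho$ be the probability that the walk has stopped by then. We have $\mathbb EJ=\mathbb Es_n^2/\delta^2\ge N^2\rho\ge n\rho$, and also $\mathbb EJ\ge n(1-\rho)$. So $\mathbb EJ\ge n/2$.

Take any admissible sequential mechanism and any $\eta>0$. By (1), agent $j$ can choose a report $r_j$, depending on $Z_1,\dots,Z_j$, with $S^j(r_j)\cdot Z_j\ge G^j(Z_j)-\eta$. Her cost function $G^j$ is determined by $Z_1,\dots,Z_{j-1}$. Since $(Z_j)$ is a martingale, the subsidy is at least
$$\mathbb E\sum_jS^j(r_j)\cdot Z_n=\mathbb E\sum_jS^j(r_j)\cdot Z_j\ge\sum_j\mathbb E\,G^j(Z_j)-n\eta\ge\alpha^2n+2\alpha\delta\,\mathbb EJ-n\eta .$$
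The last step applies (9) conditionally, with $\delta$ replaced by $0$ once the walk has stopped. Therefore $\sigma_n\ge\alpha^2n+\alpha^2n/\lceil\sqrt n\rceil$. Together with the upper bound, this gives $\kappa=1/100$ and $\sigma_n=\kappa n+\Theta(\sqrt n)$. ∎
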